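# Robust Safety Without Detectability: Small Static Feedback for Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based (Type-II) zeroing control barrier functions owe their robustness to LaSalle's principle, which fails as soon as one motion is invisible at the actuators. We treat lossless systems whose drift and input vector fields are Hamiltonian and whose energy layers are compact. We prove that it is enough for each free motion to be visible in *some iterated Poisson bracket*. An arbitrarily small, smooth, static feedback then makes an energy sublevel set asymptotically stable. At regular energies, the condition follows from the Lie algebra rank condition. In particular, suppose the energy has compact sublevel sets and one critical point, and the rank condition holds elsewhere. Then smooth static feedback globally stabilizes that point under any positive input bound. A controllable mechanical example shows that set stabilization can fail when the input is not Hamiltonian.

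## I. Introduction

A zeroing control barrier function (ZCBF) certifies that a set can be kept invariant [2]. To be robust, its controller must also bring the state back after a violation. Shaw Cortez, Tan, and Dimarogonas [1] introduced Type-II ZCBFs so that storage functions can serve as barriers, as in [3], [4]. Such barriers suit input constraints, since a lossless system stays in an energy sublevel set at no cost. Robustness is obtained in [1] from LaSalle's principle, under the assumption that the barrier cannot remain constant along a solution outside the safe set.

This assumption is the detectability hypothesis of damping control [5] and passivity-based control [6], [7]. It also underlies the classical stabilization theorem for Hamiltonian systems [8] and the strict Lyapunov functions of [9], [10]. For underactuated systems it is restrictive. A mass sliding along a motorized arm can oscillate while the arm is at rest, and damping at the motor never removes that energy. The motor can nevertheless act on the mass through centrifugal force. This raises the question of whether *controllability* can replace detectability without giving up smooth, static, bounded feedback.

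In general, controllability does not give continuous stabilization [11], and there are similar obstructions for safe sets [12], [13]. Several methods go beyond detectability in particular settings. Center manifold methods treat a few critical modes at low order [14]. Implicit Lyapunov functions treat finite-dimensional Schrödinger equations under spectral assumptions [15]. Higher-order bracket conditions yield sampled-data controllers [16]. For barriers, [17] bounds the time spent in a boundary layer once a suitable auxiliary function is supplied. Generic inputs expose all brackets to first order [18], [19], and this gives time-periodic stabilizers for driftless systems, where the excitation can be retraced [20]. With drift it cannot be retraced, and it may inject more energy than it helps to remove.

We show that for Hamiltonian control systems with compact energy layers, brackets of any length can be used, with no sign condition. If every free motion in a layer changes some iterated Poisson bracket, then an arbitrarily small smooth static feedback makes a small perturbation of the energy strictly decrease (Theorem 1). This gives a robust Type-II ZCBF for the exact energy sublevel set (Theorem 2). It also gives global stabilization under the rank condition when the energy has compact sublevel sets and a single critical point (Corollary 1). To our knowledge, this corollary is new even locally. Proposition 2 shows that losslessness alone is not enough for Theorem 2. These are existence results, and we give no convergence rate.

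The proof borrows nonsingular inputs from [18], [19], the effective Hamiltonian of fast forcing from averaging theory [21], a group-valued offset between real and virtual states from the transverse function approach [22], and implicit Lyapunov functions from [15]. The main new step is Lemma 3, which sustains a fast excitation by static feedback on a layer that need not carry any global clock.

*Notation:* Smooth means $C^\infty$, and $L_f$ is the Lie derivative. The state space $\mathscr X$ is a smooth manifold with a fixed Riemannian metric. We write $|F|_k(x)$ for the largest norm at $x$ of the covariant derivatives of $F$ of orders $0,\dots,k$. We fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac34,\infty)$.

## II. Background

### A. Type-II ZCBFs

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathscr U\subset\mathbb R^m$, and a safe set $\mathscr C=\{h\ge0\}$. Following [1], $h$ is a *Type-II ZCBF* if

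$$\sup_{u\in\mathscr U}\,[L_fh+L_gh\,u+\alpha(h)]\ge0$$

on a layer $\{-b_1\le h\le b_2\}$ with $b_1,b_2>0$. Here $\alpha$ is continuous and is of class $\mathcal K$ on $\mathbb R_{\ge0}$. The *mixed-initiative controller* of [1] blends a safety controller $u_s$ with a nominal one:

$$u^*=(1-\phi(h))\,u_s+\phi(h)\,u_{nom}.\tag{1}$$

The function $\phi:\mathbb R\to[0,1]$ is locally Lipschitz, vanishes for $h\le0$, and equals $1$ for $h\ge b_2$. The robustness result [1, Thm. 1(ii)] assumes that no solution stays in the part $\Omega$ of the layer where $h<0$ and $\dot h=0$.

### B. Hamiltonian Control Systems

Let $\mathscr X$ carry a Poisson bracket. Define the vector field $X_F$ by $L_{X_F}G=\{F,G\}$, so that $[X_F,X_G]=X_{\{F,G\}}$. In canonical coordinates, $\{F,G\}=F_p\cdot G_q-F_q\cdot G_p$. A *Hamiltonian control system* is

$$\dot x=f(x)+g(x)u=X_H(x)+\sum_{i=1}^m u_iX_{H_i}(x),\tag{2}$$

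where $H=H_0,H_1,\dots,H_m$ are smooth. Frictionless mechanisms driven by joint torques have this form. The system is lossless: $\dot H=u^Ty$, where $y_i=-L_fH_i$.

A *free motion* is a solution with $u=0$. The damping law $u=-y$ dissipates nothing along a free motion that keeps $H_1,\dots,H_m$ constant. Detectability is the assumption that there is no such motion outside the target set.

For a word $I=(i_1,\dots,i_d)$ in the letters $0,\dots,m$, let $|I|=d$ and

$$H_I=\{H_{i_1},\{H_{i_2},\dots,\{H_{i_{d-1}},H_{i_d}\}\dots\}\}.$$

The *rank condition* holds at $x$ if the vectors $X_{H_I}(x)$ span $T_x\mathscr X$.

## III. Bracket Detectability

**Definition 1.** System (2) is *bracket detectable* on a set $\mathscr R$ if no free motion starting in $\mathscr R$ keeps every $H_I$ constant.

Detectability is the same requirement restricted to words of length one. Since $L_fH_I=-dH(X_{H_I})$, bracket detectability holds wherever $dH\ne0$ and the rank condition holds. It implies that $f\neq0$ on $\mathscr R$.

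**Theorem 1.** Let $J$ be an open interval and $\mathscr R=H^{-1}(J)$. Suppose that $H^{-1}(K)$ is compact for every compact $K\subset J$, and that (2) is bracket detectable on $\mathscr R$. Let $\varepsilon:J\to\mathbb R_{>0}$ be continuous and let $k_0:J\to\mathbb N$ be locally bounded. Then there are smooth maps $u:\mathscr R\to\mathbb R^m$ and $V:\mathscr R\to J$ such that, everywhere on $\mathscr R$,

$$L_fV+L_gV\,u<0,\qquad |u|_{k_0(H)}+|V-H|_{k_0(H)}<\varepsilon(H).\tag{3}$$

The proof occupies the rest of this section. A fast periodic input replaces $f$ by an effective drift. This drift is again Hamiltonian, so the excitation creates no long-term energy gain up to any chosen order. Modulating the input adds small multiples of all the brackets, with either sign. We realize this behavior by static feedback, up to a change of coordinates and an error smaller than the dissipation gained.

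### A. A Descent Direction

**Lemma 1.** There are smooth functions $G$ and $c_I$ on $\mathscr R$, with $c_{(0)}=0$ and with the supports of the $c_I$ locally finite, such that $W=\sum_Ic_IX_{H_I}$ satisfies $L_WH+L_fG<0$ on $\mathscr R$.

*Proof.* The flow $\varphi_t$ of $f$ is complete on $\mathscr R$, because the energy levels are compact. Let $K\subset J$ be a compact interval. By bracket detectability and compactness, there are $r$ and $T$ such that

$$\Phi=\sum_{|I|\le r}\{H_I,H\}^2\quad\text{satisfies}\quad\bar\Phi:=\frac1{2T}\int_{-T}^T\Phi\circ\varphi_t\,dt>0\ \text{ on }H^{-1}(K).$$

Take $c_I=-\{H_I,H\}$ for $|I|\le r$, take $c_I=0$ otherwise, and let

$$G=-\frac1{2T}\int_{-T}^T\int_0^t\Phi\circ\varphi_s\,ds\,dt.$$

Then $L_WH=-\Phi$ and $L_fG=\Phi-\bar\Phi$, which proves the inequality on $H^{-1}(K)$. Patch these data with a partition of unity in the variable $H$. No extra terms arise, since $L_fH=0$. ∎

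### B. A Nonsingular Input

Let $\mathfrak g$ be the Lie algebra of formal Lie series in the letters $a_0,\dots,a_m$. Write $\xi_d$ for the component of $\xi$ of degree (bracket length) $d$, and fix a Euclidean norm in each degree. Define $a_I$ in the same way as $H_I$.

Let $\mathfrak n$ be the ideal of series whose degree-one part has no $a_0$ term. Discarding degrees above $N$ gives the nilpotent algebras $\mathfrak g_N\supset\mathfrak n_N$, and $\mathfrak n_N$ is the ideal generated by $a_1,\dots,a_m$. Products, exponentials, and logarithms are taken in the corresponding tensor algebra.

For an input $w$, write $w\cdot a=\sum_{i\ge1}w_ia_i$ and let

$$\dot\gamma_w=\gamma_w\,(a_0+w\cdot a),\qquad\gamma_w(0)=1,\qquad\gamma(w):=\gamma_w(1).$$

Let $\mathscr B$ be the Fréchet space of smooth inputs supported in $[\frac14,\frac34]$.

**Lemma 2.** There is $v\in\mathscr B$ such that, for every $N$, the map

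$$\mathcal E_N:\mathscr B\to\mathfrak n_N,\qquad \mathcal E_N(w)=\log\big(\gamma(v)^{-1}\gamma(w)\big),$$

has a surjective differential at $v$.

*Proof.* Fix $N$. A variation $\delta w$ gives

$$\delta\gamma\;\gamma(w)^{-1}=\int_0^1\mathrm{Ad}_{\gamma_w(s)}(\delta w(s)\cdot a)\,ds.$$

Call $w\in\mathscr B$ *regular* if the vectors $\mathrm{Ad}_{\gamma_w(s)}a_i$, with $i\ge1$ and $s\in[\frac14,\frac34]$, span $\mathfrak n_N$. We need an input that is regular for all $N$.

For $T>0$ and $w\in C_c^\infty((0,T),\mathbb R^m)$, let $\Sigma$ be the span of the same vectors over $s\in[0,T]$. Choose $(T,w)$ to maximize $\dim\Sigma$. Prolonging $w$ cannot enlarge $\Sigma$. Approximating piecewise constant inputs in $L^1$, we find that $\mathrm{Ad}_{\gamma_w(T)}^{-1}\Sigma$ contains

$$e^{s_1\mathrm{ad}\,b_1}\cdots e^{s_d\,\mathrm{ad}\,b_d}\,a_i\qquad\text{for all }s_j\ge0,\ \ b_j\in a_0+\mathrm{span}(a_1,\dots,a_m).$$

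Differentiation at $s=0$ gives all the brackets $[b_1,[\dots,[b_d,a_i]]]$, and these span $\mathfrak n_N$. Hence $\Sigma=\mathfrak n_N$.

Rescaling time acts by a dilation automorphism, and delaying the input acts by some $\mathrm{Ad}_{\exp(sa_0)}$. So a regular $w_N\in\mathscr B$ exists.

Regularity means that one of a family of determinants is nonzero. These determinants are continuous on $\mathscr B$ and polynomial along lines. Considering lines through $w_N$ shows that the regular inputs form an open dense set. Baire's theorem gives $v$. ∎

We need right inverses whose order can be varied smoothly. Choose finite-dimensional spaces $\mathscr B_1\subset\mathscr B_2\subset\cdots\subset\mathscr B$ such that $d\mathcal E_N(v):\mathscr B_N\to\mathfrak n_N$ is bijective. Let $\sigma_N$ be the local inverse of $\mathcal E_N|_{v+\mathscr B_N}$ with $\sigma_N(0)=v$. For $t\in[0,1]$ and small $\eta$, put

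$$\sigma_{N+t}(\eta)=\sigma_{N+1}\Big(\chi(t)\,\eta+(1-\chi(t))\,\mathcal E_{N+1}(\sigma_N(\eta))\Big),$$

where $\eta$ is truncated as needed. This equals $\sigma_N(\eta)$ for $t\le\frac14$, because $\mathscr B_N\subset\mathscr B_{N+1}$. It equals $\sigma_{N+1}(\eta)$ for $t\geq\frac34$.

Thus there is a smooth positive function $\varrho(\nu)$ such that $\sigma_\nu(\eta)$ is defined and smooth for real $\nu\ge1$ and $\max_d|\eta_d|\le2\varrho(\nu)$. It depends only on the components of $\eta$ of degree at most $\lceil\nu\rceil$, and

$$\gamma(\sigma_\nu(\eta))=\gamma(v)\,e^\eta\quad\text{in all degrees}\le\nu.\tag{4}$$

Fix a smooth $\psi$ with $\max(1,t/2)\le\psi(t)\le\max(1,t)$. Define a saturation degree by degree, by $(\mathrm{sat}\,\zeta)_d=\zeta_d/\psi(|\zeta_d|/\varrho)$. It is smooth, and

$$|(\mathrm{sat}\,\zeta)_d|\le2\varrho,\qquad|\zeta_d-(\mathrm{sat}\,\zeta)_d|\le\max(0,|\zeta_d|-\varrho).\tag{5}$$

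Finally, define $A\in a_0+\mathfrak n$ by

$$e^{2A}=e^{a_0}\gamma(v).\tag{6}$$

This is the effective drift of a unit rest followed by the input $v$.

### C. The Virtual System

We first work near each level $\{H=E\}$, treating $E$ as a parameter. Choose a smooth $\Delta:J\to\mathbb R_{>0}$ with $|\Delta'|\le\frac12$ and $[E-4\Delta(E),E+4\Delta(E)]\subset J$. Put

$$\mathscr T_i=\{(E,z)\in J\times\mathscr R:\ |H(z)-E|\le i\Delta(E)\},\qquad i=1,\dots,4.$$

Choose smooth $k,r:J\to[1,\infty)$ such that, for $(E,z)\in\mathscr T_4$, we have $k(E)\ge k_0(H(z))$ and $c_I=0$ near $z$ whenever $|I|>r(E)$. Define the functions

$$\lambda=2k+2,\qquad\mu=r\lambda+1,\qquad\nu=\mu+1.$$

The time scale is a smooth function $\ell:J\to(0,\frac12]$ with $|\ell^{(j)}(E)|\le1$ for $1\le j\le k(E)$. It is chosen last.

Fix a locally finite family of compact intervals $K$ whose interiors cover $J$. The part of $\mathscr T_4$ over each $K$ is compact. Constants in $O(\cdot)$ may depend on $K$ but not on $\ell$. The phrase "for small $\ell$" imposes an upper bound on $\ell$ over each $K$. We impose finitely many such bounds per interval, and a sum of bump functions with small coefficients meets all of them.

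Unless stated otherwise, derivatives are taken jointly in $(E,z)$. For a fixed smooth exponent $b(E)$, the derivative of $\ell^{b}$ of order $j\le k$ is $O(\ell^{b-j})$.

Define a linear map $\iota:\mathfrak g\to C^\infty(\mathscr X)$, depending on $E$, as follows. Substitute

$$a_0\mapsto\ell H,\qquad a_i\mapsto\ell^\lambda H_i\quad(i\ge1),$$

replace Lie brackets by Poisson brackets, and multiply the terms of degree $d$ by $\chi(\nu+1-d)$. This factor is $1$ for $d\le\nu$ and $0$ for $d>\lceil\nu\rceil$. Write $Y_\xi=X_{\iota\xi}$. Terms of degree $d$ are $O(\ell^d)$, so for bounded $\xi,\xi'$,

$$[Y_\xi,Y_{\xi'}]=Y_{[\xi,\xi']}+O(\ell^\nu).\tag{7}$$

Let $\mathrm{wt}(I)$ count each letter $0$ with weight $1$ and every other letter with weight $\lambda$. On $\mathscr T_4$, set

$$B(z)=A+\sum_I\ell^{\mu-\mathrm{wt}(I)}c_I(z)\,a_I=A+O(\ell).$$

Then $B(z)\in a_0+\mathfrak n$. The virtual vector field and its storage function are

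$$Z(z)=Y_{B(z)}(z)=Y_A(z)+\ell^\mu W(z),\qquad S=\ell^{-1}\iota A+\ell^{\mu-1}G.$$

The derivatives of $\ell^{-1}Z-f$ and of $S-H$ of orders $0\le j\le k$ are $O(\ell)$. Since $L_{Y_A}\iota A=\{\iota A,\iota A\}=0$, we get

$$L_ZS=\ell^\mu\big(L_WH+L_fG+O(\ell)\big).\tag{8}$$

This cancellation is the essential use of the Hamiltonian structure.

### D. Excitation by Static Feedback

**Lemma 3.** Let $K$ be one of the chosen intervals and let $N\ge\max_K\nu$ be an integer. For small $\ell$, there are smooth maps $\xi$ into $\mathfrak n_N$ and $w$ into $\mathbb R^m$, defined on the part of $\mathscr T_3$ over $K$, with the following properties.

(i) The map $\Gamma=e^\xi$ satisfies

$$L_Z\Gamma=-B\,\Gamma+\Gamma\,(a_0+w\cdot a)\quad\text{in all degrees}\le\nu.\tag{9}$$

(ii) The derivatives of $\xi$ and $w$ of order $0\le j\le k$ are $O(\ell^{-2j})$, and $L_Z\xi=O(1)$.

(iii) Where two intervals overlap, they give the same $w$ and the same $Y_\xi$.

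*Proof.* We use local clocks, which are switched off where their domains meet. We show that each orbit meets few of these interruptions and recovers from them exactly. All orbit segments of $Z$ below lie in $\mathscr T_4$.

*Step 1: Local clocks.* Since $f\ne0$, there are charts $(\tau_j,\bar x_j)$, $j=1,2,\dots$, in which $f=\partial/\partial\tau_j$. Choose them and numbers $\delta_j>0$, independently of $K$, so that

- the sets $\mathscr L_j=\{|\tau_j|+|\bar x_j|^2\le2\delta_j\}$ are compact and locally finite in $\mathscr R$;
- the smaller sets $\{|\tau_j|+|\bar x_j|^2<\delta_j\}$ cover $\mathscr R$.

On $\mathscr L_j$, let

$$F_j^\pm=\delta_j-|\bar x_j|^2\pm\tau_j,\qquad F_j=\min(F_j^+,F_j^-),\qquad\theta_j^c=\chi(F_j^+/\ell-c)\,\chi(F_j^-/\ell-c).$$

Off $\mathscr L_j$, put $F_j=-\infty$ and $\theta_j^c=0$. Define the *cells* and *gates*

$$\mathscr O_j=\{F_j>\ell,\ \ F_i<-\ell\ \text{ for all }i<j\},\qquad\rho_j=\theta_j^{2}\prod_{i<j}(1-\theta_i^{-3}),$$

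where the superscripts on $\theta$ are values of $c$.

Only finitely many $\mathscr L_j$ meet the part of $\mathscr T_4$ over $K$. Let $n_0$ be twice their number. For small $\ell$, the gates are smooth there and $\operatorname{supp}\rho_j\subset\mathscr O_j$. On $\mathscr L_j$,

$$L_Z\tau_j=\ell\,(1+O(\ell)),\qquad L_ZF_j^\pm=\pm\ell\,(1+O(\ell)).\tag{10}$$

Let $z(s)$ be an orbit of $Z$. Call $s_*$ a *firing time* if $z(s_*)\in\mathscr O_j$ and $\tau_j(z(s_*))\in2\ell\,\mathbb Z$ for some $j$. Its gate is $\rho_j(z(s_*))$, and its *burst* is the interval $[s_*,s_*+1]$.

By (10), firing times are more than $3/2$ apart. Indeed, between two firings in one cell, $\tau_j$ must change by at least $2\ell$. Between firings in cells $i<j$, so must $F_i$.

Call $s$ *bad* if $|F_i(z(s))|\le3\ell$ for some $i$. Call an interval *good* if it has no bad time. We use two facts.

(a) On a good interval, the orbit stays in one cell, with gate $1$. Firing times recur with spacing $2+O(\ell)$.

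(b) Fix $T$. For small $\ell$, the bad times in any interval of length $T$ are covered by $n_0$ intervals of length $7$.

For (a), the signs of all the $F_i$ are constant on a good interval, and the cell is the first $j$ with $F_j>0$. For (b), the orbit segment has length $O(\ell T)$. If $|F_i|\le3\ell$ somewhere on it, the whole segment lies in $\mathscr L_i$. By (10), each of the two conditions $|F_i^\pm|\le3\ell$ then holds on at most one interval, of length at most $7$. Note that $n_0$ does not depend on $T$.

*Step 2: Runs.* A *run* along the orbit is a pair $\Gamma(s)\in\exp\mathfrak n_N$, $w(s)\in\mathbb R^m$, defined as follows. It starts with $\Gamma=1$ at a time outside the bursts. Between bursts,

$$w=0,\qquad\dot\Gamma=-B(z(s))\,\Gamma+\Gamma a_0.\tag{11}$$

At a firing time $s_*$ with gate $\rho$, let $P(t)$ solve $\dot P=P\,B(z(s_*+t))$ with $P(0)=1$. Define successively

$$e^\zeta=P(1)^{-1}\Gamma(s_*)\gamma(v),\qquad\eta=-\mathrm{sat}\,\zeta,\qquad\hat w=\sigma_\nu(\eta),\qquad e^\kappa=\gamma(v)\,e^\eta\,\gamma(\hat w)^{-1}.$$

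Here $\zeta,\kappa\in\mathfrak n_N$, because the coefficient of $a_0$ in the logarithm is additive under products. For $t\in[0,1]$, set

$$w(s_*+t)=\rho\,\hat w(t),\qquad\Gamma(s_*+t)=P(t)^{-1}\,\Gamma(s_*)\,e^{\rho\chi(t)\kappa}\,\gamma_{\rho\hat w}(t).\tag{12}$$

This agrees with (11) for $t\le\frac14$ and for $t\ge\frac34$, so runs are smooth. It agrees with (11) throughout if $\rho=0$, so bursts with gate $0$ may be ignored.

By (4), $\kappa$ vanishes in degrees $\le\nu$. Hence every run satisfies (9) along its orbit. If $\rho=1$, then

$$\Gamma(s_*+1)=e^\zeta e^{-\mathrm{sat}\,\zeta}.\tag{13}$$

The quantities $B,\eta,\hat w,\kappa$ are bounded regardless of $\Gamma$. So for each $T$ there is a compact set $C_T\subset\exp\mathfrak g_N$, independent of $\ell$, of $E\in K$, and of the orbit, such that

$$\Gamma(s)\in C_T\,\Gamma(s')\,C_T\qquad\text{for }0\le s-s'\le T.\tag{14}$$

Put $Q(T)=C_TC_T\cap\exp\mathfrak n_N$.

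*Step 3: Exact recovery.* We claim that for each compact $Q\subset\exp\mathfrak n_N$ there is $R(Q)\ge8$, independent of $\ell$, with the following property for small $\ell$. If a good interval has length at least $R(Q)$, and $\Gamma\in Q$ at its start, then $\Gamma=1$ at the end of the last burst it contains.

By (a) and (14), the value at the end of the first such burst lies in a compact set $Q'$ depending only on $Q$. By (a), (6), (11), and (13), the passage from the end of one burst to the end of the next is

$$\Gamma\mapsto e^\zeta e^{-\mathrm{sat}\,\zeta},\qquad e^\zeta=\big(e^{-2A}+O(\ell)\big)\,\Gamma\,\big(e^{2A}+O(\ell)\big).\tag{15}$$

Let $\mathcal F$ be this map without the $O(\ell)$ terms. Suppose $\log\Gamma$ vanishes in degrees below $d$. Then so do $\zeta$ and $\log\mathcal F(\Gamma)$, and

$$\zeta_d=(\log\Gamma)_d,\qquad(\log\mathcal F(\Gamma))_d=\zeta_d-(\mathrm{sat}\,\zeta)_d.$$

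By (5), each iteration either annihilates this component or lowers its norm by at least $\varrho$. Induction on $d=1,\dots,N$ gives an $n$, uniform in $E\in K$, with $\mathcal F^n(Q')=\{1\}$.

By continuity, $n$ steps of (15) take $Q'$ arbitrarily close to $1$ when $\ell$ is small. At the next step $|\zeta_d|\le\varrho$ for all $d$, so the result is exactly $1$. The same holds at every later step. This proves the claim.

*Step 4: Runs are bounded and forget their start.* Let

$$T_0=0,\qquad T_{i+1}=T_i+R(Q(T_i)),\qquad T^*=T_{2n_0+1}.$$

Suppose $\Gamma(s')=1$ and the run continues until $s'+T^*$. An interval of length $7$ meets at most two of the $2n_0+1$ windows $[s'+T_i,s'+T_{i+1}]$. By (b), one window is good. By (14) and Step 3, the run returns to $1$ at some time in $[s'+1,s'+T^*]$. Repeating this argument shows that every run stays in $Q^*=Q(T^*)$.

Let $T^\sharp=(2n_0+1)R(Q^*)$. By the same count, every interval of length $T^\sharp$ contains a good window of length $R(Q^*)$. Two runs that started before this interval both equal $1$ at the end of the last burst in that window. They coincide from then on.

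Now let $(E,z)\in\mathscr T_3$ with $E\in K$, and take the orbit with $z(0)=z$. For small $\ell$, it stays in $\mathscr T_4$ for $|s|\le T^\sharp+7$. Start a run at a time $s_0\in[-T^\sharp-5,-T^\sharp-2]$ outside the bursts, and define

$$\Gamma(E,z)=\Gamma(0),\qquad w(E,z)=w(0).$$

Any other run started before $-T^\sharp$ gives the same values. Therefore $\Gamma(E,z(s))=\Gamma(s)$ for small $|s|$. This proves (i). It also gives $L_Z\xi=O(1)$, by (11) and (12).

The rules for $w$, and for the degrees $\le\lceil\nu\rceil$ of $\Gamma$, involve neither the higher degrees nor $K$ and $N$. On an overlap we may start both constructions at the earlier of the two starting times. This proves (iii).

*Step 5: Smoothness and estimates.* Keep $s_0$ fixed as $(E,z)$ varies near a base point. A firing time solves

$$\Theta(s,E,z):=\tau_j(z(s))/\ell=\text{const},\qquad\text{where }\partial_s\Theta=1+O(\ell).$$

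It therefore moves smoothly. A firing time that appears through the boundary of a cell has gate $0$. Since the formulas (11) and (12) agree near the ends of a burst, $\Gamma$ and $w$ are smooth.

On bounded time intervals, the flow of $Z$ has bounded derivatives in $(s,E,z)$ up to order $k$. So does $\partial_s\Theta=(\ell^{-1}L_Z\tau_j)(z(s))$. The derivatives of $\Theta$ of order $i\ge1$ in $(E,z)$ alone are $O(\ell^{-i-1})$, and hence $O(\ell^{-2i})$. The same statements hold for $F_j^\pm(z(s))/\ell$.

Stretch the variables $(E,z)$ by the constant factor $\ell^{-2}$, evaluated at the base point. In the stretched variables, the firing times, the gates, $\nu$, $\varrho$, and the solutions of $\dot P=PB$ all have bounded derivatives up to order $k$ at that point. The values $\Gamma(E,z)$ and $w(E,z)$ are obtained from these data by a bounded number of compositions with fixed smooth maps. By Step 4, all arguments remain in fixed compact sets. Their derivatives are thus bounded in the stretched variables, which proves (ii). ∎

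### E. Proof of Theorem 1

*Change of coordinates.* Define

$$\Psi_E(z)=\exp(Y_{\xi(E,z)})(z),$$

the time-one flow of $Y_\xi$ with $\xi$ frozen at its value at $(E,z)$. Since $\xi\in\mathfrak n_N$, every term of $Y_\xi$ carries a factor $\ell^\lambda$. By Lemma 3(ii), $Y_\xi$ is a combination of finitely many fixed vector fields whose coefficients have derivatives $O(\ell^{\lambda-2k})=O(\ell^2)$ up to order $k$.

Thus $\Psi_E$ differs from the identity by $O(\ell^2)$, together with its derivatives up to order $k$. For small $\ell$, the map $(E,z)\mapsto(E,\Psi_E(z))$ embeds the interior of $\mathscr T_2$ onto a neighborhood of $\mathscr T_1$. Its inverse obeys the same estimate.

Let $z(s)$ be an orbit of $Z$ and let $x(s)=\Psi_E(z(s))$. Variation of constants gives

$$\dot x=\Big[\exp(Y_\xi)_*Y_B+\int_0^1\exp(tY_\xi)_*Y_{\dot\xi}\,dt\Big](x),$$

where $\xi$, $\dot\xi$, and $B$ are frozen at time $s$. For bounded $\beta$, put $\beta_t=e^{-t\,\mathrm{ad}\,\xi}\beta$. By (7),

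$$\frac d{dt}\exp(tY_\xi)^*Y_{\beta_t}=\exp(tY_\xi)^*\big([Y_\xi,Y_{\beta_t}]-Y_{[\xi,\beta_t]}\big)=O(\ell^\nu).$$

Hence $\exp(tY_\xi)_*Y_\beta=Y_{\beta_t}+O(\ell^\nu)$ for $t\in[0,1]$. It follows that $\dot x=Y_\omega(x)+O(\ell^\nu)$, where

$$\omega=e^{-\mathrm{ad}\,\xi}B+\int_0^1e^{-t\,\mathrm{ad}\,\xi}\dot\xi\,dt=\Gamma^{-1}B\Gamma+\Gamma^{-1}\dot\Gamma.$$

By (9), $\omega=a_0+w\cdot a$ in degrees $\le\nu$, and its other components are bounded. Therefore

$$\dot x=\ell f(x)+\ell^\lambda g(x)\,w(E,z)+O(\ell^\nu).\tag{16}$$

On $\mathscr T_1$, define

$$u_E=\ell^{\lambda-1}\,w\circ\Psi_E^{-1},\qquad V_E=S\circ\Psi_E^{-1}.$$

By Lemma 3(iii), these are well defined and smooth in $(E,x)$. The derivatives of $u_E$ and $V_E-H$ of orders $0\le j\le k$ are $O(\ell)$. Since $\nu=\mu+1$, (8) and (16) give

$$L_fV_E+L_gV_E\,u_E=\ell^{\mu-1}\big((L_WH+L_fG)\circ\Psi_E^{-1}+O(\ell)\big).\tag{17}$$

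By Lemma 1 and compactness over each $K$, this is negative for small $\ell$.

*Removing the parameter.* Fix $x\in\mathscr R$. The maps $E\mapsto E\pm\Delta(E)$ are increasing diffeomorphisms of $J$. So the values of $E$ with $(E,x)\in\mathscr T_1$ form a compact interval. On it, $E-V_E(x)$ has derivative $1+O(\ell)$, and its endpoint values are $-\Delta+O(\ell)$ and $\Delta+O(\ell)$.

For small $\ell$, there is thus a unique solution $E=V(x)$ of $V_E(x)=E$. It is smooth in $x$, and

$$dV=(1-\partial_EV_E)^{-1}\,d_xV_E.$$

Put $u(x)=u_{V(x)}(x)$. The first inequality in (3) follows from (17).

By implicit differentiation, the derivatives of $V$ up to order $k$ are bounded. By the chain rule, those of $u$ and of $V-H=(V_E-H)|_{E=V}$ are $O(\ell(V(x)))$. Since $k(V(x))\ge k_0(H(x))$, the second inequality in (3) holds for small $\ell$. ∎

## IV. Safety and Robustness

The tolerance in Theorem 1 may shrink toward the ends of $J$. This lets us stabilize the prescribed safe set exactly.

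**Theorem 2.** Let $E_0<E_1\le\infty$ with $E_0$ finite, and let $\mathscr C=\{H\le E_0\}$ and $\mathscr D=\{H<E_1\}$. Suppose that $H^{-1}([E_0,E])$ is compact for each $E<E_1$, and that (2) is bracket detectable on $\mathscr D\setminus\mathscr C$. Let $\mathscr U$ be any neighborhood of $0$. Then there are smooth maps $h:\mathscr D\to\mathbb R$ and $u_s:\mathscr D\to\mathscr U$ with the following properties.

(i) On $\mathscr C$, we have $h=E_0-H$ and $u_s=0$. On $\mathscr D\setminus\mathscr C$, we have $h<0<L_fh+L_gh\,u_s$. In particular, $h$ is a Type-II ZCBF for $\mathscr C$ with $\Omega=\emptyset$.

(ii) Under $u_s$, the set $\mathscr C$ is forward invariant and asymptotically stable. Every solution starting in $\mathscr D\setminus\mathscr C$ exists for all $t\geq0$ and approaches $\mathscr C$.

(iii) If $\mathscr U$ is convex and $u_{nom}:\mathscr D\to\mathscr U$ is locally Lipschitz, then the controller (1) is locally Lipschitz, takes values in $\mathscr U$, and also satisfies (ii).

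*Proof.* (i) Apply Theorem 1 with $J=(E_0,E_1)$. Choose $k_0(E)\to\infty$ as $E\downarrow E_0$. Choose

$$\varepsilon(E)\le\tfrac12\min(1,\,E-E_0,\,E_1-E),$$

small enough that $\mathscr U$ contains the ball of radius $\varepsilon(E)$.

All derivatives of $u$ and of $V-H$ then tend to zero at $\partial\mathscr C$. Both maps therefore extend smoothly by zero to $\mathscr C$. Let $u_s=u$ and $h=E_0-V$. Then $\dot h=0$ on $\mathscr C$ and $\dot h>0$ elsewhere, so the Type-II inequality holds with $\alpha(s)=\max(s,0)$.

(ii) The closed loop equals $f$ on $\mathscr C$, so $\mathscr C$ is invariant in both time directions. Let $E_0<c'<c<E_1$. By the choice of $\varepsilon$, the set $\{E_0\le V\le c\}$ is compact. Solutions starting in it remain in it, so they exist for all $t\ge0$. On the compact set $\{c'\le V\le c\}$, the derivative $\dot V$ is bounded away from zero. Hence $V\to E_0$ along these solutions.

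The sets $\{V<c\}$ are forward invariant. By compactness, they form a basis of neighborhoods of $\mathscr C$ as $c\downarrow E_0$. This gives stability and convergence.

(iii) Regularity and $u^*\in\mathscr U$ follow from (1). Outside $\mathscr C$ we have $u^*=u_s$, so solutions starting there are unchanged. No solution can leave $\mathscr C$, since $\dot h>0$ wherever $h<0$. ∎

The set $\mathscr C$ need not be compact. The strict inequality in (i) also gives robustness: on each compact layer $\{-b\le h\le-b'\}$ with $b'>0$, the inequality $\dot h>0$ survives all sufficiently small disturbances, matched or not.

**Corollary 1.** Suppose that $H$ has compact sublevel sets and exactly one critical point $x^*$, and that (2) satisfies the rank condition on $\mathscr X\setminus\{x^*\}$. Then, for every $\bar u>0$, some smooth static feedback with $\|u\|\le\bar u$ makes $x^*$ globally asymptotically stable.

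*Proof.* The point $x^*$ is the unique minimizer of $H$. Elsewhere $dH\ne0$, so the rank condition gives bracket detectability. Apply Theorem 2 with $E_0=H(x^*)$ and $E_1=\infty$. ∎

For analytic systems, controllability implies the rank condition [23]. So for analytic Hamiltonian control systems with such an energy, *controllability implies smooth static stabilizability*.

Restricting to a small energy well gives a local version. A nondegenerate local minimum of $H$ is smoothly stabilizable whenever the rank condition holds on a punctured neighborhood of it. The linearization may have any number of uncontrollable modes, with any resonances.

## V. Application to Mechanical Systems

### A. A Test That Uses Only the Inertia Matrix

Let $H=\frac12p^TM(q)^{-1}p+\Pi(q)$, with $M$ positive definite. Let the inputs be forces or torques along actuated coordinates $\vartheta_1(q),\dots,\vartheta_m(q)$, so that $H_i=-\vartheta_i$. The inverse inertia seen at the actuators is

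$$\Lambda(q)=D\vartheta(q)\,M(q)^{-1}D\vartheta(q)^T.$$

**Proposition 1.** Suppose that $(\vartheta,\Lambda)$ is not constant along any nonconstant smooth curve of configurations. Then, for every smooth potential $\Pi$, the system is bracket detectable away from its equilibria.

*Proof.* We have $\{H_i,\{H_j,H\}\}=\Lambda_{ij}$. A free motion that keeps every $H_I$ constant therefore has constant $q$. Then $p=0$, and the motion is an equilibrium. ∎

Since $\Pi$ is arbitrary, the test survives energy shaping. For a constraint $c(\vartheta)\ge0$, the preliminary input $k_h\nabla c(\vartheta)$ with $k_h>0$ replaces $\Pi$ by $\Pi-k_hc$. If $\Pi\ge0$, the constraint holds on the zero sublevel set of the shaped energy. This is an underactuated, frictionless counterpart of [1, Example 1].

**Example 1.** A two-link arm actuated only at the shoulder has

$$\vartheta=q_1,\qquad\Lambda=\frac{m_2}{m_1m_2-m_3^2\cos^2q_2},$$

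with inertial constants $m_1,m_2>0$ and $0<m_3^2<m_1m_2$. Proposition 1 applies. For any smooth potential on the torus and any regular value $E_0$, Theorem 2 makes $\{H\le E_0\}$ asymptotically stable with arbitrarily small torque.

**Example 2.** A spring-loaded arm carrying a spring-loaded sliding mass has

$$H=\frac{p_1^2}{2(1+q_2^2)}+\frac{p_2^2+q_1^2+(q_2-1)^2}{2},\qquad\vartheta=q_1.$$

The plane $q_1=p_1=0$ carries oscillations of every positive energy with $y=0$. Hence no damping law $u=-k(x)y$ makes a nonempty energy sublevel set attractive. However, $\Lambda=1/(1+q_2^2)$, so Proposition 1 applies. By Theorem 2, each of these sets, including the equilibrium, can be made globally asymptotically stable.

**Example 3.** Let $H=\frac12|p|^2+\frac12|q|^2+q_1^{2n}q_2^2$ on $\mathbb R^4$, with $\vartheta=q_1$ and any $n\ge1$. The plane $q_1=p_1=0$ is again undamped, and now $\Lambda$ is constant. But $\{H_1,H\}=p_1$, and bracketing $H$ with $p_1$ a total of $2n$ times gives $(2n)!\,q_2^2$ plus a constant. This function is a linear combination of the $H_I$. A free motion that keeps every $H_I$ constant therefore has constant $q$, and so rests at the origin. Theorem 2 globally stabilizes the origin, however high the order of the coupling.

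### B. Losslessness Is Not Enough

Consider an inverted pendulum and a flywheel driven by one force that is not potential:

$$\dot q=p,\qquad\dot p=\sin q+u,\qquad\dot\theta=\omega,\qquad\dot\omega=-u\sin q.\tag{18}$$

Here $q$ and $\theta$ are angles. The drift is Hamiltonian, with $H=\frac12p^2+\frac12\omega^2+\cos q$. This energy has compact sublevel sets, and its only critical values are $\pm1$. The system is lossless, since $\dot H=u\,(p-\omega\sin q)$.

**Proposition 2.** The Lie algebra generated by the vector fields of (18) has full rank everywhere. Nevertheless, if $E_0>1$ and $\bar u<1$, no locally Lipschitz feedback $u(t,x)$ with $|u|\le\bar u$ makes $\{H\le E_0\}$ attract a neighborhood of itself.

*Proof.* With $g=\partial_p-\sin q\,\partial_\omega$, we compute

$$g':=[g,f]=\partial_q-\sin q\,\partial_\theta+p\cos q\,\partial_\omega,\qquad[g,g']=2\cos q\,\partial_\omega,\qquad[g',\cos q\,\partial_\omega]=-\sin q\,\partial_\omega.$$

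For $b=\cos q$ or $b=\sin q$, we also have $[b\,\partial_\omega,f]=b\,\partial_\theta-p\,b'\,\partial_\omega$. These fields span $\partial_\omega$ and $\partial_\theta$ at every point. Together with $g$ and $g'$, they span the tangent space.

Suppose that all solutions starting in $\{H\le E_0+\epsilon\}$ approach $\{H\le E_0\}$, for some $\epsilon>0$. Choose $q_0\in(0,\pi/2)$ with $\sin q_0>\bar u$, and $\omega_0>0$ with $\frac12\omega_0^2+1=E_0+\epsilon$. Consider the segment of initial states

$$|q|\le q_0,\qquad p=0,\qquad\theta=0,\qquad\omega=\omega_0.$$

It lies in $\{H\le E_0+\epsilon\}$.

When a solution first has $|q|=q_0$, its velocity is not inward and its acceleration is strictly outward. So it leaves $[-q_0,q_0]$ immediately. The initial states that first leave on the right, and those that first leave on the left, thus form disjoint nonempty open subsets of the segment. By connectedness, some solution has $|q(t)|<q_0$ for all $t\ge0$.

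Along this solution, $F=\omega+p\sin q$ satisfies

$$\dot F=\sin^2q+p^2\cos q\ge0,\qquad F(0)=\omega_0.$$

The solution is bounded, so $\dot F(t_n)\to0$ for some sequence $t_n\to\infty$. Then $q(t_n)\to0$, $p(t_n)\to0$, and $\liminf\omega(t_n)\ge\omega_0$. Hence $\liminf H(t_n)\ge E_0+\epsilon$, which is a contradiction. ∎

Near the upright position, excitation of (18) speeds up a flywheel with $\omega>0$. For Hamiltonian inputs, the cancellation in (8) rules out such a one-sided effect.

## VI. Conclusion

For Hamiltonian control systems with compact energy layers, the LaSalle hypothesis behind energy-based barriers can be weakened to bracket detectability. At regular energies, the rank condition is enough. The resulting controller is smooth, static, arbitrarily small, and zero on the safe set. Losslessness and the rank condition alone do not give this conclusion.

We do not claim that bracket detectability is necessary. The construction uses an exact model, and its decay rates and disturbance margins may be very small. Quantitative bounds, layers containing equilibria, and friction at unactuated joints are not treated here.
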